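# Uncertainty Quantification for Low-tubal-rank Tensor Completion in an Unknown Moving Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tubal rank of a video depends on the velocity of the observer. Existing inference for low-tubal-rank completion takes the reference frame as given. We determine what is lost when the frame is only known to be one of $K$ candidates. With two candidates, uniform entrywise recovery is already impossible, even without noise. For cubic tensors under standard conditions, with noise level $\sigma$ and sampling rate $p$, the minimax number of entries with error at least $\epsilon$ is of order $\sigma^2\log K/(p\epsilon^2)$. At some tensors, every valid entrywise confidence interval must also lengthen by a factor of order $\sqrt{\log K}$. We then identify the tensors whose frame is ambiguous: they are close to the sum of a tensor of low mode-1 rank and a few travelling waves. This follows from a rank inequality with the best possible constant and from a two-frame bound of optimal order. Away from these tensors, our procedure returns the known-frame interval unchanged.

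**Key words.** Tubal rank, reference frame, minimax lower bound, confidence interval, radial isotropy.

**MSC codes.** 62F25, 62C20, 15A69, 15A83.

## 1 Introduction

### 1.1 Background and motivation

The low-tubal-rank model [2, 3] describes a sequence of maps by requiring low matrix rank at each temporal frequency. Shang, Li and Chen [1] recently constructed confidence intervals for this model from noisy sampled entries, extending the matrix theory of [4, 5].

Their application to ionospheric maps contains a step that lies outside the theory. Before fitting, each map is shifted circularly so that local noon stays in the centre [1, Section 4.2]. The model is thus imposed in the frame of the Sun rather than that of the Earth. This choice has physical grounds, and it matters: a tensor can have tubal rank one in one frame and full tubal rank in another. For a drifting plasma, a wind-driven field or a panning camera, the right velocity may be unknown.

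This suggests a question. *Does entrywise inference survive when the frame must be learned from the data, and which tensors have low tubal rank in more than one frame?*

Low rank after alignment is used in shifted proper orthogonal decomposition [6] and in image registration [7]. The tubal literature also varies the tube mode [8] and the transform along the tubes [9]. A moving frame differs from both variations, since it changes which entries share a tube. We know of no earlier entrywise theory for an unknown frame, and of no earlier inequality relating the tubal ranks in different moving frames.

### 1.2 Our contributions

On the statistical side, we find the cost of an unknown frame. The table summarizes it for $q\times q\times q$ tensors when all $q$ integer velocities are candidates. Here $s=\sigma/\sqrt{pq}$ is the order of the entrywise standard error in [1].

| | Known frame | Unknown frame |
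|---|---|---|
| Worst-case largest entrywise error | $O(s\sqrt{\log q})$ | as large as a typical entry |
| Number of errors above $Cs\sqrt{\log q}$ | $0$ | $\Theta(q)$ |
| Worst-case interval length at most entries | $O(s)$, under the conditions of [1] | $\Theta(s\sqrt{\log q})$ |

On the structural side, we prove that for prime $q$, a tensor of tubal rank at most $r$ in all frames is a tensor of mode-1 rank $R$ plus $N$ travelling waves, with $R+N/q<2r$. Two frames already force $R+N/q\le4r\sqrt q$. Both statements are stable under perturbation. As a result, learning the frame costs nothing unless the tensor is close to this form.

Several tools come from elsewhere. Our screening step is a Scheffé-type tournament [10]. Logarithmic costs for linear functionals over unions of models were found by Cai and Low [11]. The rank inequality uses a regularized form of Forster's scaling [12], followed by a pair count like those for design matrices [13]. The two-frame bound uses the leverage-score argument of [14].

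### 1.3 Paper organization

Section 2 introduces moving frames and the observation model. Section 3 gives the procedure (Section 3.1), the entrywise limits (Section 3.2), the structure theorems (Section 3.3) and the confidence intervals (Section 3.4). Section 4 contains examples. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Tubal rank in a moving frame and notations

We consider tensors $\mathcal T$ of size $d\times q\times q$ with $q\ge4$. The column index $j$ and the time index $k$ both range over $\mathbb Z_q$. Put $d^*=dq^2$ and $\omega=\exp(-2\pi\sqrt{-1}/q)$.

The Fourier slices of $\mathcal T$ are $\boldsymbol T^{(c)}=\sum_k\mathcal T(:,:,k)\,\omega^{ck}$ for $c\in\mathbb Z_q$. The tubal rank is the largest of their ranks.

**Definition 2.1 (moving frame).** For $v\in\mathbb Z_q$, the tensor seen in frame $v$ is
$$\mathcal T^{[v]}(i,j,k)=\mathcal T(i,j+vk,k).$$
We write $\bar r_v(\mathcal T)$ for the average rank of the $q$ Fourier slices of $\mathcal T^{[v]}$. It is at most the tubal rank of $\mathcal T^{[v]}$.

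For one day of global maps, the frames of the Earth and the Sun differ by one unit of velocity. We call a set $\mathcal V\subset\mathbb Z_q$ *non-resonant* if $u-v$ is invertible modulo $q$ for all distinct $u,v\in\mathcal V$. This is automatic when $q$ is prime.

All frames can be read from one family of vectors. For $x=(s,t)\in\mathbb Z_q^2$, let
$$a_x=\sum_{j,k}\mathcal T(:,j,k)\,\omega^{sj+tk}\in\mathbb C^d,\qquad\text{so that}\quad\sum_x\|a_x\|^2=q^2\|\mathcal T\|_{\rm F}^2 .$$
A *$v$-line* is a set $\{(s,t):t+vs=c\}$.

**Proposition 2.1 (slices are lines).** The $c$-th Fourier slice of $\mathcal T^{[v]}$, multiplied on the right by the DFT matrix, has columns $a_{s,c-vs}$, $s\in\mathbb Z_q$. Its rank is therefore the dimension spanned by the $a_x$ on the corresponding $v$-line.

This follows by substituting $j'=j+vk$ in $\sum_{j,k}\mathcal T(:,j+vk,k)\,\omega^{sj+ck}$.

**Definition 2.2 (frame-free complexity).** For a real or complex tensor, let
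$$\rho(\mathcal T)=\min_{W}\Big\{\dim W+\frac1q\,\#\{x:a_x\notin W\}\Big\},$$
where $W$ ranges over the subspaces of $\mathbb C^d$.

Equivalently, $\rho(\mathcal T)$ is the least $R+N/q$ such that $\mathcal T$ is the sum of a tensor of mode-1 rank $R$ and $N$ travelling waves $a(i)\,\omega^{-sj-tk}$. Complex summands are allowed. Each line spans at most $R$ dimensions plus the number of waves on it. Hence
$$\bar r_v(\mathcal T)\le\rho(\mathcal T)\qquad\text{for every }v.\tag{1}$$

### 2.2 Model set-up

We observe $Y_l=\mathcal T(e_l)+\xi_l$ for $l=1,\dots,n$, with $n$ even. The sampling rate is $p=n/d^*$.

**Assumption 2.1 (sampling and noise).** The positions $e_l$ are independent and uniform. The $\xi_l$ are i.i.d., independent of the positions, and satisfy $\mathbb E\exp(y\xi_l)\le\exp(y^2\sigma^2/2)$ for all real $y$.

**Definition 2.3 (parameter space).** The class $\mathfrak M_v$ consists of the real tensors with $\|\mathcal T\|_{\max}\le B$ such that every Fourier slice of $\mathcal T^{[v]}$ satisfies the following:

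- its rank is at most $r$;
- its nonzero singular values lie in $[\lambda,\kappa\lambda]$;
- its left and right singular vector matrices have row norms at most $\mu\sqrt{r/d}$ and $\mu\sqrt{r/q}$.

For a set $\mathcal V$ of $K\ge2$ frames, let $\mathfrak M_{\mathcal V}=\bigcup_{v\in\mathcal V}\mathfrak M_v$.

These are the conditioning and incoherence requirements of [1], together with a bound on the entries. Put $\tau=\lambda/\sqrt{d^*}$. This is the root-mean-square entry of a tensor whose slices all have the single singular value $\lambda$. Throughout, $r\ge1$, $\kappa\ge9$, $\mu\ge3$ and $B\ge60\tau$.

To state explicit matching rates, we use the following regime.

**Assumption 2.2 (standard regime).** We have $d=q$, and the quantities $r,\kappa,\mu,B/\tau$ and $c_0\in(0,1)$ are fixed. Moreover, $q$ is sufficiently large and
$$q^{2+c_0}\le n\le q^3,\qquad C_0\,\epsilon_n\le\tau\le q^{1/c_0}\sigma,\qquad\epsilon_n:=\sigma\sqrt{\frac{\log q}{pq}},$$
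for a sufficiently large constant $C_0$.

The inequality $\tau\ge C_0\epsilon_n$ is the signal-to-noise condition of [1, Assumption 3.1]. In this regime, constants may depend on the fixed quantities.

## 3 Methodology and theoretical properties

### 3.1 Screening the frames

We run a known-frame solver in every candidate frame. Nothing is required of it in a wrong frame.

**Assumption 3.1 (known-frame solver).** For some $0<\epsilon\le\sigma$ and $\beta\in(0,1)$, the following holds whenever $\mathcal T\in\mathfrak M_v$. From $n/2$ observations, with probability at least $1-\beta$, the solver returns $\widehat{\mathcal T}_v$ of tubal rank at most $r$ in frame $v$ with $\|\widehat{\mathcal T}_v-\mathcal T\|_{\max}\le\epsilon$.

A similar condition is assumed in [1, Assumption 3.2]. The next auxiliary result verifies ours, so our rates in the standard regime are unconditional.

**Proposition 3.1.** Under Assumptions 2.1 and 2.2, a polynomial-time solver satisfies Assumption 3.1 with $\epsilon=C_1\epsilon_n$ and $\beta=1/q$.

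---

**Algorithm 1** Sample-splitting frame screening

**Input:** observations, candidates $\mathcal V$, a solver, and $r,B,\sigma,\epsilon,\beta$.

**Output:** a set $\widehat{\mathcal V}$ of surviving frames.

1. *Initialization.* Compute $\widehat{\mathcal T}_v$ for each $v\in\mathcal V$ from the first half of the sample. Discard $v$ if $\|\widehat{\mathcal T}_v\|_{\max}>B+\epsilon$ or if its tubal rank in frame $v$ exceeds $r$.
2. *Disagreement sets.* For $u,v\in\mathcal V$, let $S_{uv}=\{e:|\widehat{\mathcal T}_u(e)-\widehat{\mathcal T}_v(e)|>4\epsilon\}$. Let $z_{uv}(e)$ be the sign of $\widehat{\mathcal T}_u(e)-\widehat{\mathcal T}_v(e)$, and let $I_{uv}=\{l>n/2:e_l\in S_{uv}\}$.
3. *Screening.* Put $L=4(\sigma/\epsilon)^2\log(3K/\beta)$. Discard $v$ if, for some $u$,
$$|I_{uv}|\ge L\quad\text{and}\quad\frac1{|I_{uv}|}\sum_{l\in I_{uv}}z_{uv}(e_l)\big(Y_l-\widehat{\mathcal T}_v(e_l)\big)>2\epsilon .$$

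---

**Theorem 3.1 (screening guarantee).** Let Assumptions 2.1 and 3.1 hold, and let $\mathcal T\in\mathfrak M_{v^*}$ with $v^*\in\mathcal V$. Put
$$N^*=\frac{16\,\sigma^2\log(3K/\beta)}{p\,\epsilon^2}.$$
With probability at least $1-2\beta$, the following statements hold.

(a) The true frame $v^*$ survives.

(b) For every $v\in\widehat{\mathcal V}$, at most $N^*$ entries satisfy $|\widehat{\mathcal T}_v(e)-\mathcal T(e)|>5\epsilon$.

(c) The intervals
$$\Big[\min_{v\in\widehat{\mathcal V}}\widehat{\mathcal T}_v(e)-\epsilon,\ \max_{v\in\widehat{\mathcal V}}\widehat{\mathcal T}_v(e)+\epsilon\Big]$$
cover all entries simultaneously. All but $KN^*$ of them have length at most $10\epsilon$.

The theorem does not require the frame to be identifiable. It does allow some entries to be badly estimated, and we show next that this cannot be avoided.

### 3.2 Limits of entrywise estimation

**Theorem 3.2 (ambiguous entries).** Let Assumption 2.1 hold.

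(a) For every $S\subset[d]$ and $0<h\le2\tau$, there is one tensor $\mathcal T_\circ$ such that
$$\mathcal T_\circ+h\,\mathbf 1_{S\times\{v\}\times\{1\}}\in\mathfrak M_v\qquad\text{for every }v\in\mathbb Z_q .$$

(b) For any noise law, including zero noise, there is an entry $e$ such that every estimator satisfies
$$\sup_{\mathcal T\in\mathfrak M_{\mathcal V}}\mathbb P\big(|\widehat{\mathcal T}(e)-\mathcal T(e)|\ge\tau\big)\ge\tfrac12\exp(-4p).$$

(c) Suppose the noise is $\mathcal N(0,\sigma^2)$ and $0<\epsilon\le\min(\sigma,\tau)$. For every integer $1\le N\le\min\{d,\ \sigma^2\log K/(112\,p\epsilon^2)\}$, every estimator satisfies
$$\sup_{\mathcal T\in\mathfrak M_{\mathcal V}}\mathbb P\big(\#\{e:|\widehat{\mathcal T}(e)-\mathcal T(e)|\ge\epsilon\}\ge N\big)\ge1-K^{-1/4}.$$

The tensors in (a) have rank exactly one at every frequency of their own frame. They are well conditioned and incoherent, and they have no unusually large entry. Even so, by (b), doubt between just two frames rules out max-norm error below $\tau$ with probability tending to one, for every $n\le d^*$.

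The upper and lower bounds agree.

**Corollary 3.1 (minimax number of inaccurate entries).** Let Assumptions 2.1 and 2.2 hold with $\mathcal N(0,\sigma^2)$ noise, and let $6C_1\epsilon_n\le\epsilon\le\min(\sigma,\tau)$. Let $N(\epsilon)$ be the least $N$ such that some estimator has at most $N$ errors of size at least $\epsilon$, with probability at least $0.995$, at every $\mathcal T\in\mathfrak M_{\mathcal V}$. Then, for every set of $K\ge2$ frames,
$$N(\epsilon)\asymp\frac{\sigma^2\log K}{p\,\epsilon^2}.$$

### 3.3 Tensors of low tubal rank in several frames

We now ask when several frames can fit the same tensor. Inequality (1) gives a sufficient condition, and the next theorem is its converse.

**Theorem 3.3 (sharp rank inequality).** For every nonzero tensor and every non-resonant set $\mathcal V$ of $K$ frames,
$$\sum_{v\in\mathcal V}\frac{\rho(\mathcal T)}{\bar r_v(\mathcal T)}\le q+K-1 .$$
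If $d\ge q$, equality is attained for every such $\mathcal V$.

The ratio $\rho/\bar r_v$ measures what frame $v$ gains over a description that uses no frame. The theorem says that all frames share a fixed total gain. It needs no incoherence or conditioning. Taking $\mathcal V=\mathbb Z_q$ and using (1) gives a characterization.

**Corollary 3.2 (all frames).** If $q$ is prime and $\mathcal T\ne0$, then
$$\frac{\rho(\mathcal T)}{2-1/q}\le\Big(\frac1q\sum_{v\in\mathbb Z_q}\frac1{\bar r_v(\mathcal T)}\Big)^{-1}\le\max_v\bar r_v(\mathcal T)\le\rho(\mathcal T).$$

Thus, for prime $q$, low average rank in all frames is equivalent, within a factor of two, to low mode-1 rank plus few travelling waves.

The next result allows approximation error. It is also stronger when there are few frames.

**Theorem 3.4 (stability).** Let $\mathcal V$ be a non-resonant set of $K\ge2$ frames, and suppose $\bar r_u(\mathcal T)\le r$ for some $u\in\mathcal V$. Suppose that for each $v\in\mathcal V$ there is a tensor $\mathcal T_v$ with $\bar r_v(\mathcal T_v)\le r$ and $\|\mathcal T-\mathcal T_v\|_{\rm F}\le\delta$. Then there is a possibly complex tensor $\mathcal T'$ with
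$$\|\mathcal T-\mathcal T'\|_{\rm F}\le4\delta,\qquad\rho(\mathcal T')\le r\min\{4\sqrt q,\ 20q/K\}.$$

Example 4.2 shows that the order $\sqrt q$ is optimal for two frames.

### 3.4 Inferences about linear forms

Fix a test tensor $\mathcal M$. Let $\mathrm{CI}_v$ be an interval for $\langle\mathcal T,\mathcal M\rangle$ computed from the whole sample in frame $v$, such as that of [1, Corollary 3.2]. Let $\widehat{\mathrm{CI}}$ be the convex hull of $\bigcup_{v\in\widehat{\mathcal V}}\mathrm{CI}_v$.

**Corollary 3.3 (confidence interval).** In the setting of Theorem 3.1, suppose $\mathrm{CI}_{v^*}$ has coverage at least $1-\alpha$. Then $\widehat{\mathrm{CI}}$ has coverage at least $1-\alpha-2\beta$.

Suppose further that $\mathcal V$ is non-resonant, and put $\delta^2=25\epsilon^2d^*+(2B+\epsilon)^2N^*$. If
$$\|\mathcal T-\mathcal T'\|_{\rm F}>4\delta\quad\text{whenever}\quad\rho(\mathcal T')\le4r\sqrt q,\tag{2}$$
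then $\widehat{\mathcal V}=\{v^*\}$ and $\widehat{\mathrm{CI}}=\mathrm{CI}_{v^*}$ with probability at least $1-2\beta$.

Coverage does not depend on (2), so the user need not check it. With the solver of Proposition 3.1, we have $\delta/\lambda=O(\epsilon_n/\tau+1/q)$.

When (2) fails, there can be a cost at every entry.

**Theorem 3.5 (length of valid intervals).** Let $q$ be prime, and let Assumption 2.1 hold with $\mathcal N(0,\sigma^2)$ noise. Suppose $K\to\infty$, $pq/\log^2q\to\infty$, and
$$\theta_*:=\sigma\sqrt{\frac{\log K}{8pq}}\le\tau .$$
There is a tensor $\mathcal T_0\in\mathfrak M_{\mathcal V}$ of CP rank one with the following property. For every entry, any interval with coverage at least $1-\alpha$ throughout $\mathfrak M_{\mathcal V}$ has length at least $2\theta_*$ with probability at least $1-2\alpha-o(1)$ under $\mathcal T_0$. The $o(1)$ term is uniform over entries and intervals.

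For $d=q$, this length exceeds the standard error of [1] by a factor of order $\sqrt{\log K}$. In the standard regime with $\log K\asymp\log q$, Theorem 3.1(c) attains this order at all but $O(q^2)$ of the $q^3$ entries.

## 4 Examples

**Example 4.1 (equality in Theorem 3.3).** Label $q$ of the rows by $\mathbb Z_q$ and set the other rows to zero. Fix $u\in\mathcal V$ and let $\mathcal T(i,j,k)=\mathbf 1\{i=k,\ j=uk\}$. Then $a_{s,t}(i)=\omega^{(t+us)i}$. Hence $\bar r_u=1$, while $\bar r_v=q$ whenever $v-u$ is invertible. It follows that $\rho=q$, and the sum in Theorem 3.3 equals $q+K-1$.

**Example 4.2 (two frames).** Let $u-v$ be invertible and $d\ge\sqrt q$. Partition $\mathbb Z_q$ into sets $Q_m=-Q_m$ with sizes between $\sqrt q$ and $3\sqrt q$. Let $a_{s,t}$ be the $m$-th basis vector if both $t+us$ and $t+vs$ lie in $Q_m$, and zero otherwise.

This real tensor has tubal rank one in both frames. Each basis vector used occurs at least $q$ times. So $\rho$ equals the number of parts, which is at least $\sqrt q/3$.

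**Example 4.3 (identifiable and non-identifiable frames).** Suppose the mode-1 unfolding of $\mathcal T$ has squared spectral norm at most $A\|\mathcal T\|_{\rm F}^2/q$, and that $\|a_x\|^2\le A\|\mathcal T\|_{\rm F}^2$ for all $x$. A subspace of dimension $R$ and $N$ waves then capture at most the fraction $A(R+N/q)/q$ of the energy. Hence
$$\|\mathcal T-\mathcal T'\|_{\rm F}^2\ge\big(1-A\rho(\mathcal T')/q\big)\|\mathcal T\|_{\rm F}^2 .$$
Condition (2) therefore holds when $Ar=o(\sqrt q)$ and $\delta=o(\|\mathcal T\|_{\rm F})$.

By contrast, the simulated tensor in [1, Section 4.1] has the same four-dimensional column space at every frequency. Its tubal rank is at most four in every frame.

## 5 Conclusion and Discussion

Knowledge of the frame is a substantive assumption in entrywise inference for low-tubal-rank tensors. Without it, some entries cannot be recovered, and we have determined how many. For non-resonant candidates, the ambiguity is confined to tensors close to low mode-1 rank plus travelling waves.

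We have treated integer velocities on a grid with as many columns as time points. For prime $q$ and $1\ll K\ll q$, we do not know whether the factor $\min\{\sqrt q,q/K\}$ in Theorem 3.4 can be lowered to $\sqrt{q/K}$. When $\delta=0$ and all nonzero $a_x$ are parallel, this becomes a question about projections of subsets of $\mathbb F_q^2$. Such projections are the subject of the recent prime-field Szemerédi–Trotter theorems [15, 16].

## A Appendix Preliminaries

**Rounding.** For a subspace $W$ and $\zeta>0$, put
$$\Xi(W)=\frac1q\sum_x\min\{1,\operatorname{dist}(a_x,W)^2/\zeta\}.$$
Project $a_x$ onto $W$ when $\operatorname{dist}(a_x,W)^2\le\zeta$, and leave it unchanged otherwise. The resulting tensor satisfies
$$\rho(\mathcal T')\le\dim W+\Xi(W),\qquad\|\mathcal T-\mathcal T'\|_{\rm F}^2\le\zeta\,\Xi(W)/q.\tag{3}$$

**Likelihood ratios.** Under Gaussian noise, let $\Lambda_{\mathcal H}$ be the likelihood ratio of $\mathcal T+\mathcal H$ against $\mathcal T$. Integrating one observation at a time gives
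$$\mathbb E_{\mathcal T}\Lambda_{\mathcal H}\Lambda_{\mathcal H'}=\Big(\frac1{d^*}\sum_e\exp\frac{\mathcal H(e)\mathcal H'(e)}{\sigma^2}\Big)^n\le\exp\Big(p\sum_e\Big[\exp\frac{\mathcal H(e)\mathcal H'(e)}{\sigma^2}-1\Big]\Big).\tag{4}$$

**Exponential sums.** We use three classical facts.

- The Rudin–Shapiro signs $\varsigma_m$ satisfy $|\sum_{0\le m<M}\varsigma_mz^m|\le5\sqrt M$ for all $M$ and $|z|=1$ [17].
- For a prime $q>3$ and a polynomial $P$ of degree three over $\mathbb Z_q$, Weil's bound gives $|\sum_s\omega^{P(s)}|\le2\sqrt q$ [18].
- For an odd prime $q$ and $a,b\ne0$, the Gauss sum formula gives $\sum_{s,t}\omega^{as^2+bt^2}=\chi(-ab)\,q$, where $\chi$ is the Legendre symbol.

## B Proof of Proposition 3.1

A change of frame preserves uniform sampling, so take $v=0$. Put $\vartheta=\sqrt{\log q/(pq)}$, which is at most $q^{-c_0/3}$. We perform $M=\lceil3/c_0^2\rceil+1$ rounds, each using four fresh subsamples of size $n'=\lfloor n/(8M)\rfloor$. A round combines the debiasing step of [1] with a generalized Nyström formula [19].

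**Step 1: Concentration.** Suppose the current estimate $\mathcal T_{\rm init}$ has max-norm error at most $b\le B$. Put $\bar\sigma=\sigma+b$. Then
$$\bar\sigma\vartheta\le(1/C_0+o(1))\,\tau.\tag{5}$$
From subsample $m\in\{1,2,3,4\}$, form
$$\mathcal Y_m=\mathcal T_{\rm init}+\frac{d^*}{n'}\sum_l\big(Y_l-\mathcal T_{\rm init}(e_l)\big)\mathbf 1_{e_l}=\mathcal T+\mathcal E_m .$$
Given the past, the $\mathcal E_m$ are independent and centred. For a fixed tensor $\mathcal M$, Bernstein's inequality gives, with probability at least $1-q^{-10}$,
$$|\langle\mathcal E_m,\mathcal M\rangle|\lesssim\bar\sigma\big(\vartheta\sqrt q\,\|\mathcal M\|_{\rm F}+\vartheta^2q\,\|\mathcal M\|_{\max}\big).\tag{6}$$
The matrix Bernstein inequality, as in [1, Lemma C.1], gives $\max_c\|\boldsymbol E_1^{(c)}\|\lesssim\bar\sigma\vartheta q^{3/2}$ with probability $1-O(q^{-4})$. By (5), this is a small multiple of $\lambda$. We work on these events.

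**Step 2: The update.** Fix a frequency and omit it from the notation. Write the skinny SVD of the slice as $\boldsymbol T=U\Sigma V^H$.

Take the singular vectors of $\boldsymbol Y_1$ whose singular values exceed $\lambda/2$. By Weyl's inequality there are exactly $\operatorname{rank}\boldsymbol T$ of them. Shrink the rows of these two matrices to norm at most $\mu\sqrt{r/q}$, and call the results $\widehat U$ and $\widehat V$. Make conjugate choices at opposite frequencies, so that the estimate is real.

By Wedin's theorem, the left matrix before shrinking is within Frobenius distance $1/2$ of $UQ$ for some unitary $Q$. Shrinking is a projection onto a convex set containing $UQ$, so the same holds for $\widehat U$. The same argument applies to $\widehat V$. Hence the singular values of $G=\widehat U^H\boldsymbol T\widehat V$ are at least $\lambda/4$, and $\boldsymbol T=\boldsymbol T\widehat VG^{-1}\widehat U^H\boldsymbol T$. Define
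$$\widehat G=\widehat U^H\boldsymbol Y_2\widehat V,\qquad\widehat{\boldsymbol T}=\boldsymbol Y_4\widehat V\widehat G^{-1}\widehat U^H\boldsymbol Y_3 .$$
This matrix has rank at most $r$. It is taken to be zero if no singular vector was kept.

**Step 3: Error of one round.** The entries of $\widehat G-G$ and of $\widehat U^H\boldsymbol E_3$ are linear forms with $\|\mathcal M\|_{\rm F}\lesssim\sqrt q$ and $\|\mathcal M\|_{\max}\lesssim q^{-1/2}$. By (6), they are $O(\bar\sigma\vartheta q)$. By (5), it follows that $\|\widehat G^{-1}\|\lesssim1/\lambda$ and that the columns of $\widehat U^H\boldsymbol Y_3$ have norm $O(\lambda/\sqrt q)$. Now write
$$\widehat{\boldsymbol T}-\boldsymbol T=\boldsymbol T\widehat V(\widehat G^{-1}-G^{-1})\widehat U^H\boldsymbol T+\big(\boldsymbol T\widehat V\widehat G^{-1}\widehat U^H\big)\boldsymbol E_3+\boldsymbol E_4\big(\widehat V\widehat G^{-1}\widehat U^H\boldsymbol Y_3\big).$$

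The rows and columns of $\boldsymbol T$ have norm $O(\lambda/\sqrt q)$, so the first term has entries $O(\bar\sigma\vartheta)$. The inverse DFT is an average with unimodular weights and preserves this bound.

The matrices multiplying $\boldsymbol E_3$ and $\boldsymbol E_4$ have entries $O(1/q)$, and each is independent of the noise it multiplies. After the inverse DFT, each entry of these two terms is a linear form with $\|\mathcal M\|_{\max}\lesssim1/q$ and, by Parseval's identity, $\|\mathcal M\|_{\rm F}\lesssim q^{-1/2}$. By (6), it is $O(\bar\sigma\vartheta)$.

**Step 4: Iteration.** One round replaces $b$ by $C\vartheta(\sigma+b)$, which is again at most $B$. Starting from the zero tensor, the final error is at most $(C\vartheta)^MB+2C\vartheta\sigma\lesssim\epsilon_n$. We used (6) only $O(q^3)$ times, so the total failure probability is at most $1/q$. ∎

## C Proof of Theorem 3.1

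Condition on a first half of the sample for which the conclusion of Assumption 3.1 holds at $v^*$. Then $v^*$ passes the initialization step. For each $v\neq v^*$, consider two bad events.

The first is that $|I_{v^*v}|\ge L$ and the average of $z_{v^*v}(e_l)\xi_l$ over $I_{v^*v}$ exceeds $\epsilon$ in absolute value. Conditioning on the positions bounds its probability by $2\exp(-L\epsilon^2/(2\sigma^2))\le2\beta/(3K)$.

The second is that $|S_{v^*v}|>N^*$ and $|I_{v^*v}|<L$. Since $N^*=4L/p$, the count $|I_{v^*v}|$ is then binomial with mean above $2L$. Chernoff's inequality bounds the probability by $\exp(-L/4)\le\beta/(3K)$.

Suppose no bad event occurs. Since $S_{uv}=S_{vu}$ and $z_{uv}=-z_{vu}$, every screening statistic for $v^*$ based on at least $L$ samples is at most $2\epsilon$. This proves (a).

On $S_{v^*v}$ we have $z_{v^*v}(\mathcal T-\widehat{\mathcal T}_v)>3\epsilon$. Hence $v$ is discarded if $|I_{v^*v}|\ge L$. Every survivor therefore has $|S_{v^*v}|\le N^*$, which proves (b).

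The intervals in (c) cover because $v^*$ survives. Outside $\bigcup_{v\in\widehat{\mathcal V}}S_{v^*v}$, all surviving estimates are within $4\epsilon$ of $\widehat{\mathcal T}_{v^*}$. The length there is at most $10\epsilon$. ∎

## D Proofs of Theorem 3.2 and Corollary 3.1

**Step 1: Construction.** Let $|c|$ be the distance from $c$ to $0$ in $\mathbb Z_q$, and put
$$g(k)=q^{-1/2}\sum_c\varsigma_{|c|}\,\omega^{-ck}.$$
This sequence is real, and its DFT satisfies $|\hat g(c)|=\sqrt q$. Splitting the sum into two Rudin–Shapiro partial sums gives $|g(k)|\le(5\sqrt{2(q+1)}+1)/\sqrt q\le9$. Define
$$\psi(j,k)=g(k)+\mathbf 1\{(j,k)=(0,0)\},\qquad\mathcal T_v(i,j,k)=4\tau\,\psi(j,k)+h\,\mathbf 1_S(i)\,\psi(j-v,k-1).$$
Thus the rows in $S$ carry an echo of $\psi$, delayed by one step in frame $v$. The only part of $\mathcal T_v$ that depends on $v$ is $h\mathbf 1_{S\times\{v\}\times\{1\}}$. Also, $\|\mathcal T_v\|_{\max}\le60\tau$.

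Since $\psi(j+vk,k)=\psi(j,k)$, the $c$-th Fourier slice of $\mathcal T_v^{[v]}$ is
$$\big(4\tau\mathbf 1+h\omega^c\mathbf 1_S\big)\big(\hat g(c)\mathbf 1+\mathbf 1_{\{0\}}\big)^\top .$$
The entries of the two factors have moduli in $[2\tau,6\tau]$ and $[\sqrt q/2,3\sqrt q/2]$, respectively. So the singular value lies in $[\lambda,9\lambda]$, and the singular vectors have entries at most $3/\sqrt d$ and $3/\sqrt q$. This proves (a).

**Step 2: Two frames.** Take $S=\{1\}$, $h=2\tau$, distinct $u,v\in\mathcal V$, and $e=(1,v,1)$. The tensors $\mathcal T_u$ and $\mathcal T_v$ differ in two entries. Couple their samples by using the same positions and noise. The samples coincide with probability at least $(1-2/d^*)^n\ge\exp(-4p)$. When they do, the estimate at $e$ is at least $\tau$ from one of the two true values. This proves (b).

**Step 3: Many frames.** Take $|S|=N$ and $h=2\epsilon$. Let $A_v$ be the event that fewer than $N$ entries of $\widehat{\mathcal T}-\mathcal T_v$ have modulus at least $\epsilon$. Any two of the $\mathcal T_v$ differ by $2\epsilon$ on $2N$ entries, so these events are disjoint. Some $v\in\mathcal V$ therefore has $\mathbb P_{\mathcal T_\circ}(A_v)\le1/K$.

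Let $\Lambda$ be the likelihood ratio of $\mathcal T_v$ against $\mathcal T_\circ$. Since $\exp(y)-1\le14y$ on $[0,4]$, inequality (4) gives
$$\mathbb E_{\mathcal T_\circ}\Lambda^2\le\exp(56\,pN\epsilon^2/\sigma^2)\le K^{1/2}.$$
By Cauchy–Schwarz, $\mathbb P_{\mathcal T_v}(A_v)\le K^{-1/4}$. This proves (c).

**Step 4: The corollary.** For the upper bound, apply Theorem 3.1 and Proposition 3.1 with accuracy $\epsilon/6$ and $\beta=0.002$, and output any surviving estimate.

For the lower bound, put $N_0=\sigma^2\log K/(p\epsilon^2)$. Taking $C_1\ge1$, we have $N_0\le q$. If $N_0\ge112$, use (c) with $N=\lfloor N_0/112\rfloor$. Otherwise (b) gives $N(\epsilon)\ge1>N_0/112$, because $\tfrac12\exp(-4)>0.005$. ∎

## E Proof of Theorem 3.3

The main difficulty is that the $a_x$ may be arbitrarily close to being dependent. We first rescale them without changing the rank of any subfamily.

**Lemma E.1 (regularized scaling).** Let $(a_x)$ be a finite family in $\mathbb C^d$ with weights $w_x>0$. For each $\zeta>0$ there is a matrix $0\prec Z\preceq I$ such that
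$$b_x=\frac{Z^{1/2}a_x}{\sqrt{\zeta+a_x^HZa_x}}\qquad\text{satisfy}\qquad\|b_x\|\le1,\quad\sum_xw_xb_xb_x^H=I-Z .$$
Moreover, the quantity $\nu=\sum_xw_x\|b_x\|^2$ satisfies
$$\limsup_{\zeta\to0}\nu\ge\min_W\Big\{\dim W+\sum_{x:\,a_x\notin W}w_x\Big\}.$$

*Proof.* Consider the function
$$\operatorname{tr}Z-\log\det Z+\sum_xw_x\log(1+a_x^HZa_x/\zeta)$$
on positive definite matrices. It tends to infinity when an eigenvalue tends to $0$ or $\infty$, so it has a minimizer. At the minimizer,
$$I-Z^{-1}+\sum_xw_x\frac{a_xa_x^H}{\zeta+a_x^HZa_x}=0 .$$
Multiplying on both sides by $Z^{1/2}$ gives the stated identity, and hence $Z\preceq I$.

Let $z_m$ and $f_m$ be the eigenvalues and orthonormal eigenvectors of $Z$. Choose a sequence $\zeta\to0$ along which each $f_m$ converges and each $z_m/\zeta$ converges in $[0,\infty]$. Let $J$ index the finite limits. Let $P$ project onto the span of the $f_m$ with $m\in J$, and let $W$ be the limit of these spans. Then
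$$\sum_xw_x\|Pb_x\|^2=\sum_{m\in J}(1-z_m)\to\dim W .$$
If $a_x\notin W$, then
$$\|(I-P)b_x\|^2=\frac{\sum_{m\notin J}(z_m/\zeta)|f_m^Ha_x|^2}{1+\sum_m(z_m/\zeta)|f_m^Ha_x|^2}\to1,$$
because the numerator diverges while the terms with $m\in J$ stay bounded. Adding the two contributions proves the claim. ∎

**Step 1: Counting pairs.** Apply the lemma with $w_x=1/q$. For a line $\ell$, put $H_\ell=\sum_{x\in\ell}b_xb_x^H$.

By non-resonance, two distinct points share a $v$-line for at most one $v\in\mathcal V$. Indeed, $t+us=t+vs=0$ with $u\ne v$ forces $s=t=0$. Therefore
$$\begin{aligned}\sum_{v\in\mathcal V}\ \sum_{v\text{-lines }\ell}\|H_\ell\|_{\rm F}^2&\le(K-1)\sum_x\|b_x\|^4+\sum_{x,y}|b_x^Hb_y|^2\\&\le(K-1)q\nu+q^2\operatorname{tr}\big[(I-Z)^2\big]\ \le\ (q+K-1)\,q\nu .\end{aligned}\tag{7}$$

**Step 2: Conclusion.** By Proposition 2.1, the ranks of the $H_\ell$ over the $v$-lines sum to $q\bar r_v$. Their traces sum to $q\nu$. Cauchy–Schwarz, applied to all their nonzero eigenvalues, gives
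$$(q\nu)^2\le q\bar r_v\sum_{v\text{-lines }\ell}\|H_\ell\|_{\rm F}^2 .$$
Divide by $q\bar r_v$, sum over $v$ and use (7). This yields $\nu\sum_v\bar r_v^{-1}\le q+K-1$. Now let $\zeta\to0$ and use $\limsup\nu\ge\rho(\mathcal T)$. Example 4.1 gives equality. ∎

**Remark E.1 (pairwise independent vectors).** Let $S$ be a pairwise independent random subset of the indices with marginals $w_x$, and put $H=\sum_{x\in S}b_xb_x^H$. Then $\mathbb E\operatorname{tr}H=\nu$ and $\mathbb E\|H\|_{\rm F}^2\le2\nu$. So the vectors indexed by $S$ have expected rank at least $\nu/2$.

The minimum in Lemma E.1 bounds the expected rank of every random subset with these marginals. Hence, over $\mathbb C$, pairwise independence achieves at least half the best possible expected rank. No such constant exists over finite fields [20]. Constants were known, with stronger online guarantees, for laminar, transversal and regular matroids [21].

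## F Proofs of Theorem 3.4 and Corollary 3.3

Each sublevel set of $\rho$ is a finite union of closed sets defined by rank conditions. So the case $\delta=0$ follows by letting $\delta\downarrow0$, and we assume $\delta>0$. Write $a_x^{v}$ for the Fourier vectors of $\mathcal T_v$. We prove the two bounds separately.

**Step 1: The bound $4r\sqrt q$.** Fix $v\in\mathcal V\setminus\{u\}$. Select each $u$-line independently with probability $\eta=2/\sqrt q$. Let $W$ be the span of the $a_x$ on the selected lines. Then $\mathbb E\dim W\le\eta qr=2r\sqrt q$.

Each $v$-line $\ell$ meets each $u$-line exactly once. The set $J$ of selected points of $\ell$ therefore contains each point independently with probability $\eta$. Put
$$G_J=\sum_{x\in J}a_xa_x^H,\qquad y_x=a_x^H\big(G_{J\setminus\{x\}}+\zeta I\big)^{-1}a_x .$$
The variable $y_x$ is independent of the event $x\in J$. Since the range of $G_{J\setminus\{x\}}$ lies in $W$, we have $y_x\ge\operatorname{dist}(a_x,W)^2/\zeta$. The Sherman–Morrison formula gives
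$$\mathbb E\operatorname{tr}\big[G_J(G_J+\zeta I)^{-1}\big]=\mathbb E\sum_{x\in J}\frac{y_x}{1+y_x}\ge\frac\eta2\sum_{x\in\ell}\mathbb E\min\{1,\operatorname{dist}(a_x,W)^2/\zeta\}.$$
By the Eckart–Young theorem, the left side is at most
$$\operatorname{rank}(a_x^v)_{x\in\ell}+\frac\eta\zeta\sum_{x\in\ell}\|a_x-a_x^v\|^2 .$$
Summing over the $v$-lines yields $\mathbb E\,\Xi(W)\le2r/\eta+2q\delta^2/\zeta$.

Choose $\zeta=\eta q\delta^2/r$. Some outcome then has $\dim W+\Xi(W)\le4r\sqrt q$. By (3), it gives $\rho(\mathcal T')\le4r\sqrt q$ and $\|\mathcal T-\mathcal T'\|_{\rm F}^2\le8\delta^2$.

**Step 2: The bound $20rq/K$.** Put $M=r(q+K-1)/K$ and $\zeta=2q\delta^2/M$, and use the notation of Appendix E. For a $v$-line $\ell$, let $P_\ell$ project onto the span of the vectors $Z^{1/2}a_x^v$ with $x\in\ell$. Since $Z\preceq I$,
$$\operatorname{tr}H_\ell\le\operatorname{tr}(P_\ell H_\ell)+\frac1\zeta\sum_{x\in\ell}\|a_x-a_x^v\|^2 .$$
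Sum over all $v\in\mathcal V$ and all $v$-lines. The ranks of the $P_\ell$ total at most $Kqr$, so Cauchy–Schwarz and (7) give
$$Kq\nu\le\sqrt{Kqr\,(q+K-1)\,q\nu}+Kq^2\delta^2/\zeta .$$
This says $\nu\le\sqrt{M\nu}+M/2$, and hence $\nu\le2M$.

Let $W$ be spanned by the eigenvectors of $Z$ with eigenvalues below $1/2$. Then $\dim W\le2\nu$ and $\operatorname{dist}(a_x,W)^2\le2a_x^HZa_x$. Since $\min\{1,2y\}\le3y/(1+y)$ for $y\ge0$, we obtain $\Xi(W)\le3\nu$. By (3),
$$\rho(\mathcal T')\le10M\le20rq/K,\qquad\|\mathcal T-\mathcal T'\|_{\rm F}^2\le12\delta^2 .$$
This completes the proof of Theorem 3.4.

**Step 3: The corollary.** Work on the event of Theorem 3.1. There $\widehat{\mathrm{CI}}\supset\mathrm{CI}_{v^*}$, which proves the coverage claim.

If some $v\ne v^*$ survives, then $\widehat{\mathcal T}_v$ has tubal rank at most $r$ in frame $v$. Theorem 3.1(b) and the initialization step give $\|\widehat{\mathcal T}_v-\mathcal T\|_{\rm F}\le\delta$. Theorem 3.4, applied to $\{v^*,v\}$, then contradicts (2). ∎

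## G Proof of Theorem 3.5

Put $\phi(s,t)=\omega^{s^3+t^3}$, and define $\mathcal T_0$ by $a_x=2\tau q\,\phi(x)\mathbf 1$. This tensor is real and has CP rank one. By Weil's bound, $\|\mathcal T_0\|_{\max}\le8\tau$.

Let $\mathcal V'=\{v\in\mathcal V:v\ne0,\ v^3\ne1\}$, so that $|\mathcal V'|\ge K-4$. Fix an entry $e=(i_0,j_0,k_0)$. Since $K\le q$, we may assume that $q$ is large.

**Step 1: Nearly orthogonal directions.** Let $E_v$ average a function on $\mathbb Z_q^2$ along $v$-lines. Define an orthogonal projection $\Pi_v$ on real $q\times q$ arrays through their two-dimensional DFT:
$$\widehat{\Pi_vF}=\phi\,E_v(\bar\phi\,\widehat F).$$
Let $\Delta$ be the indicator of $(j_0,k_0)$, and put $f=\bar\phi\,\widehat\Delta$. For $v\in\mathcal V'$, the phase of $f$ has degree three on each $v$-line. Weil's bound gives $|E_vf|\le2/\sqrt q$.

The overall mean of $f$ is a product of two normalized cubic sums, so its modulus is at most $4/q$. For distinct $u$ and $v$, the map $(s,t)\mapsto(t+us,t+vs)$ is a bijection. Therefore
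$$\langle\Pi_u\Delta,\Pi_v\Delta\rangle=\Big|q^{-2}\sum_xf(x)\Big|^2\le16/q^2 .$$

Next put $\gamma_v=\|\Pi_v\Delta\|_{\rm F}^2$. Writing two points of a $v$-line as $(s,t)\pm\frac m2(1,-v)$ gives
$$\gamma_v=q^{-3}\sum_{m,s,t}\omega^{-3ms^2+3mvt^2+(v^3-1)m^3/4+m(j_0-vk_0)} .$$
The terms with $m=0$ contribute $1/q$. For $m\ne0$, the Gauss sum over $(s,t)$ equals $\chi(v)q$. Weil's bound in $m$ then gives $|\gamma_v-1/q|\le(2\sqrt q+1)/q^2$. Thus $1/(2q)\le\gamma_v\le3/(2q)$ for every $v\in\mathcal V'$ and every $(j_0,k_0)$.

**Step 2: The alternatives.** For $|\theta|\le\theta_*$ and $v\in\mathcal V'$, let $\mathcal H_v$ equal $\theta\,\Pi_v\Delta/\gamma_v$ in row $i_0$ and zero elsewhere. Then $\mathcal H_v(e)=\theta$, and
$$\|\mathcal H_v\|_{\rm F}^2\le2q\theta^2,\qquad\|\mathcal H_v\|_{\max}\le3|\theta|,\qquad\langle\mathcal H_u,\mathcal H_v\rangle\le64\theta^2\quad(u\ne v).$$
The middle bound holds because no entry of a projection exceeds its largest diagonal entry in modulus.

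By Proposition 2.1, the $c$-th slice of $\mathcal T_0+\mathcal H_v$ in frame $v$ is
$$\big(2\tau q\,\mathbf 1+\eta_c\mathbf 1_{\{i_0\}}\big)\,y_c^\top,\qquad y_c(j)=\frac1q\sum_s\phi(s,c-vs)\,\omega^{-sj}.$$
Here $\eta_c$ is the value of $\theta E_vf/\gamma_v$ on the line, so $|\eta_c|\le4|\theta|\sqrt q\le\tau q$. The vector $y_c$ has unit norm, and its entries are at most $2/\sqrt q$ by Weil's bound. The singular value lies in $[\lambda,3\lambda]$, and the left singular vector has entries at most $3/\sqrt d$. The tensor has entries at most $11\tau$. Hence $\mathcal T_0+\mathcal H_v\in\mathfrak M_v$, including when $\theta=0$.

**Step 3: Indistinguishability.** Let $\bar\Lambda$ be the average of $\Lambda_{\mathcal H_v}$ over $v\in\mathcal V'$. Eventually $9\theta_*^2\le\sigma^2$. Apply (4), together with $\exp(y)-1\le y+y^2$ for $|y|\le1$, to the diagonal and off-diagonal pairs. This gives
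$$\mathbb E_{\mathcal T_0}\bar\Lambda^2\le\frac{\sqrt K}{K-4}+\exp\Big(\frac{8\log K}q+\frac{\log^2K}{pq}\Big)=1+o(1).$$
The mixture of the alternatives is therefore within total variation $o(1)$ of the law under $\mathcal T_0$.

Every alternative has the value $\mathcal T_0(e)+\theta$ at $e$. A valid interval thus contains this value with probability at least $1-\alpha-o(1)$ under $\mathcal T_0$. Taking $\theta=\theta_*$ and $\theta=-\theta_*$ completes the proof. ∎
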